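# Pulse-coupled oscillators with frozen disorder: flashing states at arbitrarily weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear integrate and fire oscillators with global pulse coupling, absorption and a spread of frequencies cannot all remain synchronized when the coupling $\alpha$ is weak. It is proved that they can still flash collectively. For any frequency density of bounded variation with compact support in $(0,\infty)$, any period $T$, and all sufficiently small $\alpha$, the infinite population has a $T$-periodic state with one macroscopic avalanche per period. In every such state the avalanche contains a fraction asymptotic to $C\alpha^{-1}e^{-\pi^2/(6\alpha)}$ of the oscillators, with $C$ explicit. The effect comes from a divergent sum over all rational resonances. With high probability, $N$ oscillators prepared near such a state follow it for at least a constant times $\ln N$ periods.

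---

A population of oscillators with different frequencies usually keeps a common rhythm only if its coupling is strong enough. The standard example is Kuramoto's model [1], where partially locked states appear above a critical coupling. For sufficiently regular frequency distributions, Dietert [2] proved that below an explicit coupling the order parameter is square integrable in time, for every square integrable initial density.

For oscillators that interact by pulses, as fireflies do, the theory has centered on complete synchronization. Mirollo and Strogatz [3] proved it for identical leaky oscillators and almost all initial conditions. Bottani [4,5] considered linear oscillators with pulses of strength $\alpha/N$ and random frequencies, and derived the condition for a group to keep firing together. Senn and Urbanczik [6] proved generic synchronization of sufficiently similar linear oscillators, and O'Keeffe [7] studied the probability of synchronization of identical ones.

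By the criterion of [4], a stable group containing a fraction $m$ of the population must fit in a frequency band of width $O(\alpha m)$. If the frequency density is bounded, such a band contains only a fraction $O(\alpha m)$ of the oscillators. Macroscopic groups therefore disappear at weak coupling. This letter asks whether periodic collective flashing disappears with them. To my knowledge the question has not been considered. The answer is that it does not, because successive flashes need not be made by the same oscillators.

A rough count shows the mechanism. A flash of a fraction $R$ of the population is a pulse of size $A=\alpha R$. Repeated periodically, it locks a band of frequencies of width $A/q$ at each rational ratio $p/q$ with $q<1/A$. An oscillator in this band joins one flash in $q$. With $\varphi$ Euler's function, this gives

$$R\approx A\sum_{q<1/A}\frac{\varphi(q)}{q^2}\approx\frac{6}{\pi^2}\,\alpha R\,\ln\frac1{\alpha R}.$$

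As in the gap equation of superconductivity [8], the logarithm provides a nonzero solution for every small $\alpha$. The count alone does not produce a state of the model. The flash must also ignite by itself, and no second avalanche may break out between flashes. Most of the proof concerns these two points.

The result also bears on the link between synchronization and criticality proposed in [4]. Without any tuning, the flash is nearly critical at every stage, and its members are drawn equally from all logarithmic time scales up to $1/A$.

***The mean field model.*** The model is that of [4]. Each state $E_i\in[0,1)$, $1\le i\le N$, grows at a constant rate $a_i$. On reaching $1$ the oscillator fires: it is reset to $0$ and adds $\alpha/N$ to the others. Avalanches are instantaneous, and all oscillators that fire in an avalanche are at $0$ when it ends. This is the absorption rule.

The $a_i$ are independent with density $\rho$. Throughout, $\rho$ has bounded variation, is taken left-continuous, and vanishes outside an interval $[a_-,a_+]$ with $a_->0$. The uniform distribution of width $D$ used in [4] is an example.

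For $N=\infty$ one follows a random oscillator $(a,E(t))$ driven by the accumulated pulse $y(t)$. The function $y$ is deterministic, nondecreasing and right-continuous. Between firings $dE=a\,dt+dy$. The oscillator fires at time $t$ if $E(t^-)+\Delta y(t)\ge1$, and then $E(t)=0$. Writing $\langle\cdot\rangle$ for the mean, we require for all $t>0$

$$y(t)=\alpha\,\langle\text{number of firings in }(0,t]\rangle, \tag{1}$$

$$\Delta y(t)=\inf\{x>0:\ \alpha\,\mathbb P(E(t^-)\ge1-x)<x\}. \tag{2}$$

Equation (2) is the physical jump condition of Delarue, Inglis, Rubenthaler and Tanré [9]. It says that an avalanche runs exactly as long as it sustains itself. The *branching ratio*, at a given time or stage of an avalanche, is $\alpha$ times the density of oscillators at the threshold.

A *flashing state of period $T$* is a solution in which the law of $(a,E(t))$ and the increments of $y$ are $T$-periodic, and $y$ jumps exactly at the multiples of $T$. These avalanches are the flashes. Let $R>0$ be the fraction of oscillators in each.

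**Theorem 1.** *Fix $\rho$ and $T>0$. There is $\alpha_0(\rho,T)>0$ such that a flashing state of period $T$ exists for every $0<\alpha<\alpha_0$. As $\alpha\to0$, all such states have the following properties.*

*(i) The size of the flash is*

$$R=\frac{1+o(1)}{\alpha}\exp\Big(\kappa+b-\frac{\pi^2}{6\alpha}\Big), \tag{3}$$

*where, with $\gamma$ Euler's constant,*

$$\kappa=\gamma-\frac{\zeta'(2)}{\zeta(2)}+2-\frac{\pi^2}6=1.502\ldots,\qquad b=\sum_{n\ge1}\frac1{n^2}\Big[\frac1T\sum_{k\ge1}\rho\Big(\frac k{nT}\Big)-n\Big].$$

*(ii) Almost every oscillator joins exactly one flash in $q$, for a finite $q=q(a)$. For $0\le\beta\le1$, the oscillators with $q\le(\alpha R)^{-\beta}$ make up a share $\beta+O(\alpha)$ of each flash.*

*(iii) The branching ratio is $1+O(\alpha)$ throughout the flash, and at most $\pi^2/12+O(\alpha)$ between flashes.*

The exponent in (3) depends neither on the disorder nor on the period. For the uniform distribution with $DT$ an integer, $b=0$. By (ii), two consecutive flashes have only a share $O(\alpha)$ of their members in common.

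**Theorem 2.** *Fix $\alpha<\alpha_0$ and a flashing state of period $T$. Draw $(a_i,\bar E_i(0))$, $i\le N$, independently from its law at time $0$. There is $c>0$ such that, with probability tending to one as $N\to\infty$, the following holds for every initial condition with $|E_i(0)-\bar E_i(0)|\le N^{-1/3}$ for all $i$. For each $1\le n\le\lfloor c\ln N\rfloor$, an avalanche of $RN+O(N^{3/4})$ oscillators occurs at a time $nT+O(N^{-1/4})$. All other avalanches up to time $\lfloor c\ln N\rfloor T$ have size $O(N^{3/4})$.*

In the proofs time is measured in periods, so that $T=1$. The letter $C$ denotes constants that depend only on the rescaled density, and $V$ is the total variation of that density.

***Resonances.*** Suppose that $y$ increases by $Y$ in each period, including a single jump $A\in(0,1)$ at the end. Put $\theta=a+Y$, which has density $g(\theta)=\rho(\theta-Y)$. Let $\{\cdot\}$ denote the fractional part. From just after one flash to just after the next, a state $E$ becomes $\{E+\theta\}$, unless $\{E+\theta\}\le A$. In that case the oscillator joins the flash and ends at $0$.

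This is a circle map with a flat piece, a familiar source of mode locking [10]. Define

$$q=\min\{j\ge1:\{j\theta\}\le A\},\qquad p=\lfloor q\theta\rfloor,\qquad u=q\theta-p\in[0,A].$$

For irrational $\theta$ every orbit meets the flat piece and then stays on the cycle of the points $\{j\theta\}$, $0\le j<q$. Hence there is exactly one invariant law with the given frequency distribution:

$$E(0)=\{j\theta\},\qquad j\text{ uniform on }0,\dots,q-1\text{ given }\theta. \tag{4}$$

In $q$ periods the oscillator fires $p$ times and joins one flash, which it awaits at distance $A-u$ below the threshold. So (1) imposes

$$A=\alpha\langle1/q\rangle,\qquad Y=\alpha\langle p/q\rangle. \tag{5}$$

For coprime $p,q$, define integers $p',q'$ by $pq'-p'q=1$ and $0\le q'<q$. The next lemma is a form of the classical description of return times of a rotation [11].

**Lemma 1.** *Let $0\le u\le A$. The number $\theta=(p+u)/q$ has the data $(p,q,u)$ if and only if $p,q$ are coprime and $qA<1+q'u$.*

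*Proof.* A common divisor $d>1$ would give a return at time $q/d$. For coprime $p,q$ put $u'=q'\theta-p'=(1+q'u)/q$. The inequality reads $u'>A$. It holds for $q=1$, and for $q>1$ it is needed to avoid a return at time $q'$.

Conversely, assume $u'>A$. Let $0<j<q$ and $k\in\mathbb Z$. Write $(j,k)=m(q',p')+n(q,p)$ with integers $m\ne0$ and $n$, so that $j\theta-k=mu'+nu$. If $m>0$, then $0<j<q$ forces $-m<n\le0$, and $j\theta-k\ge u'>A$. If $m<0$, then $j\theta-k\ge0$ would force $n>|m|$ and hence $j>q$. So $j\theta-k\notin[0,A]$. ∎

It follows that the members of a flash have, in the variable $u$, the density

$$h(u)=\sum_{q\ge1}\frac1{q^2}\sum_{p:\,(p,q)=1}g\Big(\frac{p+u}q\Big)\,\mathbf 1[qA<1+q'u], \tag{6}$$

with total mass $\int_0^Ah=\langle1/q\rangle$. The branching ratio after a part $x$ of the pulse has been delivered is $\alpha h(A-x)$.

I shall often use the following bound on Riemann sums. If one point $\theta_k$ is chosen in each cell of a grid of mesh $1/r$ on the line, then

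$$\Big|\sum_kg(\theta_k)-r\Big|\le V. \tag{7}$$

***Size and ignition of the flash.*** Let

$$\psi(v)=-\int_0^1\ln(1-v\xi)\,d\xi=\sum_{k\ge1}\frac{v^k}{k(k+1)},\qquad \bar\psi=\int_0^1\psi=2-\frac{\pi^2}6 .$$

**Lemma 2.** *Uniformly for $0<A\le\frac12$, $0\le Y\le\frac12$ and $0\le v\le1$,*

$$h(vA)=\frac6{\pi^2}\ln\frac1A+O(1). \tag{8}$$

*If $Y\to0$ and $A/Y\to0$, then uniformly in $v$*

$$h(vA)=\frac6{\pi^2}\Big[\ln\frac1A+\gamma-\frac{\zeta'(2)}{\zeta(2)}+b+\psi(v)\Big]+o(1). \tag{9}$$

*Proof.* Replace $g((p+u)/q)$ by $g(p/q)$ in (6). This changes the $q$-th term by at most $V/q^2$. In the limit of (9) both values tend to $\rho(p/q)$, by left-continuity. The total change is thus $O(1)$, and it is $o(1)$ in that limit by dominated convergence. Now fix $K\ge1$ and split the sum in three.

For $q<1/A$ the indicator equals one. Write $\sum_kg(k/n)=n+e_n$, where $|e_n|\le V$ by (7). Möbius inversion gives

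$$\sum_{p:\,(p,q)=1}g(p/q)=\varphi(q)+\sum_{d\mid q}\mu(d)\,e_{q/d}.$$

Using also $\varphi(q)/q=\sum_{d\mid q}\mu(d)/d$, we obtain for $Z\to\infty$

$$\sum_{q\le Z}\frac1{q^2}\sum_{p:\,(p,q)=1}g(p/q)=\frac6{\pi^2}\Big[\ln Z+\gamma-\frac{\zeta'(2)}{\zeta(2)}+\sum_n\frac{e_n}{n^2}\Big]+o(1), \tag{10}$$

uniformly in $Y$. The last series is bounded, and tends to $b$ as $Y\to0$.

For $q\ge K/A$ the indicator forces $q-q'<1/A$, which leaves at most $1/A$ residues $p$ modulo $q$. The periodized density $G(\theta)=\sum_kg(\theta+k)$ is at most $1+V$. These terms therefore contribute at most $C/K$. Taking $K=1$ proves (8).

For $1/A\le q<K/A$ I use Kloosterman sums, as is done for the periodic Lorentz gas in [12]. With $d(q)$ the number of divisors, the Weil–Estermann bound [13] reads

$$\Big|\sum_{p\bmod q,\ (p,q)=1}e^{2\pi i(lp+mq')/q}\Big|\le d(q)\sqrt{q\gcd(l,m,q)} .$$

For fixed $(l,m)\ne(0,0)$ this is $o(\varphi(q))$. So the points $(\{p/q\},q'/q)$ equidistribute in the unit square as $q\to\infty$, uniformly over rectangles. The function $G$ has mean one and variation at most $V$ over a period. The indicator restricts $\xi=q'/q$ to the interval $J_q=\{\xi\in[0,1]:qA(1-v\xi)<1\}$. By partial integration the sum over $p$ is $\varphi(q)(|J_q|+o(1))$, uniformly in $v$ and $Y$. Summing over $q$ gives

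$$\frac6{\pi^2}\int_0^1\ln\min\Big(K,\frac1{1-v\xi}\Big)d\xi+o(1).$$

The integral is within $1/K$ of $\psi(v)$. Letting $K\to\infty$ proves (9). ∎

We can now solve (5). Both right-hand sides are continuous in $(A,Y)$ by dominated convergence, since $(p,q)$ is locally constant for almost every $a$. Consider the rectangle $e^{-2/\alpha}\le A\le e^{-1/\alpha}$, $0\le Y\le\frac12$, with $\alpha$ small. By (8), the ratio $\alpha\langle1/q\rangle/A$ equals $12/\pi^2+O(\alpha)>1$ at the smallest $A$ and $6/\pi^2+O(\alpha)<1$ at the largest. Since $0\le p/q\le a_++Y$, the difference $\alpha\langle p/q\rangle-Y$ is nonnegative at $Y=0$ and negative at $Y=\frac12$. The Poincaré–Miranda theorem gives a solution.

Next take any solution of (5) with $A>0$. Then $A\le\alpha$, and $p/q=a+Y-u/q$ gives

$$\alpha(\langle a\rangle-A)\le(1-\alpha)Y\le\alpha\langle a\rangle .$$

The first equation of (5) says that $\alpha\int_0^1h(vA)\,dv=1$. By (8), $\ln(1/A)=\pi^2/(6\alpha)+O(1)$. Thus $Y\to0$ and $A/Y\to0$, and integrating (9) gives (3). Statement (ii) follows from (10) with $Z=A^{-\beta}$, whose error is $O(1)$ for all $Z\ge1$.

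The same equations give

$$\alpha h(vA)=1+\frac{6\alpha}{\pi^2}\big[\psi(v)-\bar\psi+\epsilon(v)\big],\qquad\int_0^1\epsilon=0,\qquad\sup|\epsilon|=o(1).$$

This proves the first half of (iii). Whether the flash ignites is decided by the term of order $\alpha$. Since $\psi'\ge\frac12$,

$$\int_v^1(\psi-\bar\psi)=\int_0^v\!\!\int_v^1[\psi(v_2)-\psi(v_1)]\,dv_2\,dv_1\ge\frac{v(1-v)}4,$$

while $|\int_v^1\epsilon|\le2v(1-v)\sup|\epsilon|$. Hence, for small $\alpha$,

$$\alpha\int_{A-x}^Ah(u)\,du-x\ \ge\ \frac{\alpha\,x(A-x)}{8A},\qquad0\le x\le A. \tag{11}$$

The avalanche thus sustains itself until the whole pulse $A$ has been delivered.

***Between the flashes.*** Start from the law (4). If a continuous pulse of total size $w$ has arrived by time $s$, the mean number of firings is

$$F(s,w)=\langle\lfloor E(0)+as+w\rfloor\rangle .$$

Put $\eta=w-sY$, so that $E(0)+as+w\equiv(j+s)\theta+\eta$ modulo $1$. For $0<s<1$, a change of variables shows that $F(s,\cdot)$ is absolutely continuous with density

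$$f(s,w)=\sum_{j\ge0}\sum_{k\in\mathbb Z}\frac{g(\theta)\,\mathbf 1[j<q(\theta)]}{r\,q(\theta)},\qquad r=j+s,\quad\theta=\frac{k-\eta}r . \tag{12}$$

We need $\alpha f<1$, so a bound of order $\ln(1/A)$ is useful only if its constant is below $6/\pi^2=0.607\ldots$

**Lemma 3.** *Let $0<A\le Y\le\frac12$. For $0<s<1$, $0\le w\le Y$ and $w<Y-A+(1-s)a_-$,*

$$f(s,w)\le L:=\tfrac12\ln(1/A)+C .$$

*Proof.* Consider a nonzero term of (12), with data $(p,q,u)$. Here $r$ is the time since the oscillator last joined a flash, and $r'=q-r$ is the time until it next joins one. With $k'=p-k$,

$$r\theta=k-\eta,\qquad r'\theta=k'+\eta+u. \tag{13}$$

Both times are bounded below. If $r<1$, then $r=s$ and $k=sa+w$ is a positive integer, so $r\ge1/(2a_+)$. If $r'<1$, then $r'=1-s$ and $k'=(1-s)a+Y-w-u$ is a positive integer by the hypothesis on $w$, so $r'\ge1/(2a_+)$. I divide the terms into three classes.

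(a) *Terms with $r>1/A$.* Put $(Q,P)=(q-q',p-p')$. These integers are coprime, and $1\le Q<1/A$ by Lemma 1. Moreover $P-Q\theta=u'-u=(1-Qu)/q$ lies in $(0,1/q]$. Hence $1\le P\le CQ$ and

$$0<r(P-Q\theta)=(Pj-Qk)+Ps+Q\eta<1 .$$

For given $(Q,P)$ this determines the integer $Pj-Qk$. So $j$ lies in one residue class modulo $Q$, and $j$ determines $k$. Each term is at most $C/r^2$, so those belonging to $(Q,P)$ sum to at most $C(A^2+A/Q)\le CA/Q$. Summing over $P$ and $Q$ gives $O(1)$.

(b) *Terms with $r\le1/A$ and $q\ge1/(8A)$.* By (7) these sum to at most $8A\sum_{r\le1/A}(r+V)/r=O(1)$.

(c) *Terms with $q<1/(8A)$.* Collect the terms with the same $(r',k')$ into a family, and order each family by increasing $q$. By (13), the values of $\theta$ in a family lie in $[(k'+\eta)/r',(k'+\eta+A)/r']$. For fixed $r'$ these intervals lie in different cells of a grid of mesh $1/r'$, so (7) applies to sums over $k'$ as well as to sums over $k$.

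For the first term of each family use

$$\frac1{rq}=\frac1{r(r+r')}\le\frac3{8r^2}+\frac1{8r'^2},$$

which is equivalent to $(r'-r)^2(3r'+r)\ge0$. Among first terms, each $(r,k)$ and each $(r',k')$ occurs at most once. Their total is therefore at most

$$\frac38\sum_{r\le1/A}\frac{r+V}{r^2}+\frac18\sum_{r'\le1/A}\frac{r'+V}{r'^2}\le\frac12\ln\frac1A+C .$$

It remains to bound the later terms. The fractions $p/q=\theta-u/q$ of a family are distinct and lie in an interval of length $2A/r'$. Distinct fractions with denominators at most $q$ are at least $q^{-2}$ apart. So the $m$-th term satisfies $(m-1)/q^2\le2A/r'$. For $m\ge2$ this gives $r'\le2Aq^2<q/4$, and then

$$\frac1{rq}\le\frac2{q^2}\le\frac{4A}{(m-1)r'},\qquad m-1\le\frac1{Ar'} .$$

Since $\sum_{l\le X}1/l\le2\sqrt X$, these weights sum over the family to at most $8A^{1/2}r'^{-3/2}$. By (7), all later terms together contribute at most $8A^{1/2}\sum_{r'\le1/A}(r'+V)\,r'^{-3/2}=O(1)$. ∎

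Now let $(A,Y)$ solve (5) with $A>0$ and $\alpha$ small. Then $\alpha L=\pi^2/12+O(\alpha)<1$, which gives the second half of (iii). We have

$$\alpha F(1,Y-A)=\alpha\langle p/q\rangle-\alpha\langle1/q\rangle=Y-A,$$

and $F$ is nondecreasing in both variables. So for $0<s<1$ the map $w\mapsto\alpha F(s,w)$ is a contraction of $[0,Y-A]$ into itself. Let $y(s)$ be its fixed point. This is the only choice compatible with (1).

The function $y$ is nondecreasing. It is Lipschitz with constant $\alpha La_+/(1-\alpha L)$, by Lemma 3 and the inequality $F(s+\tau,w)\le F(s,w+a_+\tau)$ for small $\tau>0$. By dominated convergence $F(s,0)\to0$ as $s\to0$, and $\alpha F(s,Y-A)\to Y-A$ as $s\to1$. The contraction property then gives $y(0^+)=0$ and $y(1^-)=Y-A$. Put $y(0)=0$ and $y(t+1)=y(t)+Y$. The law (4) is then periodic, and (1) holds.

Finally we check (2). For $0<s<1$ and small $x>0$, Lemma 3 gives $\alpha\,\mathbb P(E(s^-)\ge1-x)\le\alpha Lx<x$, so the infimum is $0$. At time $1$ the infimum is at least $A$, by (11). Letting $s\to0$ in Lemma 3 gives $F(0,w)\le Lw$ for small $w>0$, and so

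$$\alpha\,\mathbb P(E(1^-)\ge1-A-w)=A+\alpha F(0,w)<A+w .$$

The infimum is exactly $A$. This completes the proof of Theorem 1. ∎

The only step that need not be uniform for $T$ in a compact subinterval of $(0,\infty)$ is the limit $g\to\rho$ in Lemma 2. It is uniform if $\rho$ is continuous. In that case one sufficiently weak coupling supports flashing states of all periods in the interval.

The loss of the excess at the reset is essential. Suppose that a firing oscillator kept its excess, $E\to E-1$, as in [9]. The period map would be a rigid rotation, almost surely irrational, and $E$ would be uniform in any periodic state. For $\alpha<1$, condition (2) would then allow no jump.

***Finite populations.*** I now prove Theorem 2. Constants may here depend on the flashing state, and we may assume $\alpha,Y\le\frac12$. Let $\bar E_i(t)$ be the reference oscillators, started from $\bar E_i(0)$ and driven by $y$.

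Choose an integer $M>4+4a_+$, and cut time at $0$ and at the points $(m+\frac12)/M$, $m\ge0$. In either system no oscillator fires twice within a time $2/M$. Indeed, the first to do so would have gained less than $\frac12$ from the drive and at most $\frac12$ from pulses since its reset.

By the Vapnik–Chervonenkis inequality [14], the empirical law of $N$ independent points is within $\varepsilon$ of their law on all half-planes, except with probability at most $e^{-N\varepsilon^2/32}$ times a polynomial in $N$. So with probability tending to one this holds with $\varepsilon=N^{-1/3}$ for the points $(a_i,\bar E_i)$, at each of the first $O(\ln N)$ cuts. The rest of the argument is deterministic on this event.

Call the two systems *$\delta$-close* if $|E_i-\bar E_i|\le\delta$ for all but $\delta N$ indices. The indices satisfying the inequality are called good. Suppose that the systems are $\delta$-close at a cut $t_0$, with $N^{-1/3}\le\delta\le N^{-1/4}$. I show that they are $C\delta$-close at the next cut $t_1$.

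For $t_0\le t\le t_0+2/M$ put

$$z(t)=y(t)-y(t_0),\qquad\Phi(t,w)=\alpha\,\mathbb P\big(\bar E(t_0)+a(t-t_0)+w\ge1\big).$$

Define $z_N$ and $\Phi_N$ in the same way from the pulses and the empirical law of the finite system, and set $z=z_N=0$ before $t_0$. Closeness gives

$$\Phi(t,w-\delta)-\delta\le\Phi_N(t,w)\le\Phi(t,w+\delta)+\delta. \tag{14}$$

Since no oscillator fires twice, $\Phi(t,z(t))=z(t)$. The avalanche rule gives $\Phi(t,w)\ge w$ for $z(t^-)\le w\le z(t)$. It follows that $\Phi(t,w)<w$ implies $z(t)<w$: otherwise consider the first time at which $z\ge w$, and use that $\Phi$ increases with $t$. All these statements hold equally for $z_N$ and $\Phi_N$.

Take $\tau=3\delta/a_-$ and $w=z(t+\tau)+2\delta$. By (14),

$$\Phi_N(t,w)\le\Phi(t+\tau,z(t+\tau))+\delta<w .$$

The same argument applies with the two systems exchanged, so

$$z(t-\tau)-2\delta\le z_N(t)\le z(t+\tau)+2\delta. \tag{15}$$

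Two consequences follow. If a good oscillator has fired by time $t$, its reference has fired by $t+\tau$, and conversely. Also, since $y$ is Lipschitz between flashes, $z_N-z=O(\delta)$ at distance more than $\tau$ from a flash. All avalanches at such times have size $O(\delta N)$.

Suppose that $(t_0,t_1)$ contains an integer $n$. For $|t-n|\le2\tau$, (14) gives $\Phi_N(t,w)\ge\Phi(n,w-\delta-2a_+\tau)-\delta$. By (11) there is a constant $K>2$ such that

$$\Phi_N(t,w)>w\qquad\text{for }z(n^-)+K\delta\le w\le z(n)-K\delta .$$

The fixed point $z_N(t)$ cannot lie in this interval. By (15) it lies below the interval at time $n-2\tau$ and above it at time $n+2\tau$, in both cases by $O(\delta)$. It therefore crosses in a single avalanche, of $RN+O(\delta N)$ oscillators, and the other avalanches in this window have size $O(\delta N)$. For a large constant $K'$, this avalanche contains every good oscillator with $K'\delta\le1-\bar E_i(n^-)\le A-K'\delta$.

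Now discard the indices whose reference oscillator does one of the following:

- it fires within $3\tau$ of $t_1$;
- it fires within $3\tau$ of $n$, but not at $n$;
- it joins the flash with $1-\bar E_i(n^-)$ within $K'\delta$ of $0$ or $A$.

These events have probability $O(\delta)$, because $y$ is Lipschitz between flashes and $h$ is bounded. They are bounded unions of differences of nested half-plane events in $(a,\bar E(t_0))$. So only $O(\delta N)$ indices are discarded.

For a remaining good index there are two cases. If neither oscillator fires in $(t_0,t_1]$, then $E_i(t_1)-\bar E_i(t_1)=O(\delta)$ by (15). Otherwise both fire, at times $t$ and $\bar t$ with $t-\bar t=O(\delta)$ and $z_N(t)-z(\bar t)=O(\delta)$. The same estimate then follows from $E_i(t_1)=a_i(t_1-t)+z_N(t_1)-z_N(t)$ and its analogue for $\bar E_i$.

The systems are thus $C\delta$-close at $t_1$, and by periodicity $C$ does not depend on the step. Starting from $\delta=N^{-1/3}$, the error stays below $N^{-1/4}$ for a number of steps proportional to $\ln N$. This proves Theorem 2. ∎

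To summarize, in the linear model with absorption, a fixed frozen disorder sets a threshold for macroscopic stable groups but none for the existence of periodic collective flashing. At weak coupling the population can sustain a flash of any prescribed period, with the size (3).

These states coexist with the incoherent one, in which $E$ is uniform. I have not proved that they are attracting, that they arise from uniformly random initial states, or that they last beyond times of order $\ln N$ in a finite population. The bound $\alpha_0$ is not explicit. The proof also uses the linear rise of the state, which makes the period map depend on $A$ and $Y$ alone, and it leaves the case of leaky oscillators open.

---

[1] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, Berlin, 1984).

[2] H. Dietert, J. Math. Pures Appl. **105**, 451 (2016); arXiv:1411.3752.

[3] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

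[4] S. Bottani, Phys. Rev. Lett. **74**, 4189 (1995); arXiv:cond-mat/9503079.

[5] S. Bottani, Phys. Rev. E **54**, 2334 (1996); arXiv:cond-mat/9607056.

[6] W. Senn and R. Urbanczik, SIAM J. Appl. Math. **61**, 1143 (2000).

[7] K. P. O'Keeffe, *Arithmetic of the sync basin for pulse-coupled oscillators*, arXiv:2609.01668.

[8] J. Bardeen, L. N. Cooper and J. R. Schrieffer, Phys. Rev. **108**, 1175 (1957).

[9] F. Delarue, J. Inglis, S. Rubenthaler and E. Tanré, Stochastic Process. Appl. **125**, 2451 (2015); arXiv:1406.1151.

[10] C. Boyd, Ergodic Theory Dynam. Systems **5**, 27 (1985). For mode locking of a forced integrate and fire oscillator see J. P. Keener, F. C. Hoppensteadt and J. Rinzel, SIAM J. Appl. Math. **41**, 503 (1981).

[11] N. B. Slater, Proc. Cambridge Philos. Soc. **63**, 1115 (1967).

[12] F. P. Boca, R. N. Gologan and A. Zaharescu, Commun. Math. Phys. **240**, 53 (2003).

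[13] T. Estermann, Mathematika **8**, 83 (1961).

[14] V. N. Vapnik and A. Ya. Chervonenkis, Theory Probab. Appl. **16**, 264 (1971).
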